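\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\begin{document}
\title{Superlinear Speedup in Decentralized Markov Chain Gradient Descent with Shared Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ networked agents that minimize a smooth nonconvex expectation. The agents share the sample losses, and each observes an independent stationary copy of a known Markov chain $H$. With i.i.d.\ samples, $m$ agents are at most $m$ times faster than one. We show that Markov samples allow much larger speedups. For every finite irreducible vertex-transitive chain, reversible or not, and every connected network, we prove upper and lower bounds on the number of rounds needed to find an $\epsilon$-stationary point. They hold for small $\epsilon$ and agree up to polylogarithmic factors in the time and in the number of agents. The bounds show that $v$ cooperating agents remove the $v$ slowest modes of the chain, so that the $v$th smallest singular value of $I-H$ takes the place of the spectral gap. For the lazy walk on a cycle, the speedup is quadratic until it saturates. The main tool is a procedure that extracts nearly independent stationary paths long before any single chain has mixed. It needs only a bound on a multistep transition density, and so it also gives upper bounds for zeroth-order methods and continuous state spaces.
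\end{abstract}

\section{Introduction}
Suppose that $m$ agents, placed on the nodes of a connected graph $\mathcal G$, want to solve
\begin{equation}\label{prob}
\min_{x\in\RR^n}\ f(x):=\int_\Xi F(x;\xi)\,\pi(d\xi),
\end{equation}
where $f$ may be nonconvex. Independent samples from $\pi$ are unavailable. Instead, agent $j$ sees a trajectory $\xi_0(j),\xi_1(j),\ldots$ of a Markov chain with kernel $H$ and invariant law $\pi$.

For such data, Sun and Li \cite{sunli} introduced decentralized Markov chain gradient descent (DMGD). Their rate contains a product of two factors. One comes from the second eigenvalue of $H$, and the other from the second eigenvalue of the gossip matrix. This leaves two questions.

\noindent\textbf{The value of more agents.} With i.i.d.\ data, one agent can simulate a round of $m$ agents in $m$ rounds, so linear speedup is the limit. The simulation fails for Markov data, because $m$ short trajectories are not equivalent to a long one. What is the limit then?

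\noindent\textbf{The joint effect of chain and network.} Which features of $H$ and $\mathcal G$ determine the complexity of \eqref{prob}, and how do they combine?

We answer both questions, up to logarithms, for vertex-transitive chains on arbitrary networks.

\subsection{Prior Art}
Three bodies of work are relevant.

\noindent\textbf{Markov chain gradient descent.} Early analyses include \cite{duchi,ssy}. For smooth nonconvex problems, one chain with mixing time $\tau$ gives complexity $\widetilde O(\tau\epsilon^{-4})$ \cite{dorfman,even,bezn}. Lower bounds involving mixing or hitting times appear in \cite{duchi,even,bezn,sarkar}, and zeroth-order methods are studied in \cite{prok}. These results concern one trajectory.

\noindent\textbf{Decentralized stochastic optimization.} For i.i.d.\ data, linear speedup was shown in \cite{lian} and worst-case optimal rates in \cite{lu}. Tyurin and Richt\'arik \cite{tyurin} obtained near-optimal time complexities on general networks. For shared data their method uses only the agents close to a pivot, and we borrow this design. Several agents with Markov data are treated in \cite{sunli,khod,wang}. The analyses that we know gain at most a factor $m$ over one agent.

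\noindent\textbf{Multiple random walks.} Walks with stationary starting points can cover a graph superlinearly faster than one walk \cite{broder}; see also \cite{alon,rivera}. Couplings of moving particle clouds with fresh Poisson clouds \cite{peres,popov} are the closest relatives of our regeneration procedure. Koehler, Lee and Vuong \cite{koehler} showed that a higher-order spectral gap controls mixing when the chain is initialized from stationary samples. Chatterjee \cite{chatterjee} used the second smallest singular value of $I-H$ to control averages along nonreversible chains. Optimization adds two difficulties: the state space is usually not covered, and the function being averaged depends on the earlier trajectories.

\subsection{Our contributions}
Let $f$ be $L$-smooth with initial gap $\Delta$, and let $\sigma^2$ bound the gradient variance. Let $H$ be irreducible and vertex-transitive on $M$ states, and let $0=\gamma_1<\gamma_2\le\cdots\le\gamma_M$ be the singular values of $I-H$. Write $V(\rho)$ for the largest number of agents in a ball of radius $\rho$. Theorems \ref{thup} and \ref{thlow} show that the optimal number of rounds is
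\begin{equation}\label{headline}
\frac{\Delta L}{\epsilon^2}\ \min_{\rho\ge0}\Big\{1+\rho+\max_{V(\rho)<k\le\min\{M,\,\sigma^2/\epsilon^2\}}\ \frac{k}{V(\rho)\,\gamma_k}\Big\},
\end{equation}
up to polylogarithmic factors in the total and in $V(\rho)$. This requires $\epsilon\le\sigma/\sqrt m$ and that $\Delta L/\epsilon^2$ exceed a logarithm. The lower bound covers all randomized algorithms.

The first $V(\rho)$ singular values are absent from \eqref{headline}. For the lazy walk on a cycle, one agent pays about $M^2$ rounds per gradient step, and $m\le M$ fully connected agents pay about $(M/m)^2$.

The upper bound rests on Theorem \ref{thregen}, which needs neither symmetry nor a finite state space. We use it also for zeroth-order methods and general chains. Finally, we show that a sufficiently large network has superlinear speedup with plain averaging, without access to $H$ or to the states.

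Our setting is narrower than that of \cite{sunli} in two respects. All agents have the same losses $F$. Except in Proposition \ref{proplain}, they also know $H$ and see their states, as in Markov chain Monte Carlo. We count rounds of sampling and communication, and not the cost of computing weights from $H$.

\vspace{0.2cm}
\noindent\textbf{Notation}: For functions on $\Xi$, $\pi(g)=\int g\,d\pi$, $\langle g,h\rangle=\pi(gh)$ and $\|g\|^2=\langle g,g\rangle$. The adjoint of $H$ is $H^*$. Vectors carry the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Regenerated Decentralized Markov Chain Gradient Descent}
\subsection{Preliminaries}
\textbf{Rounds}: In round $t$, agent $j$ observes $\xi_t(j)$ and evaluates $\nabla F(x;\xi_t(j))$ at one point $x$ of its choice. It then exchanges arbitrary messages with its neighbors. Agents cannot steer their chains or query past samples. The graph is known, and $D$ denotes its diameter.

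\textbf{Markov chain}: The state space is standard Borel. We use two properties of kernels.

\begin{definition}\label{defspread}
$H$ is \emph{$(s,\kappa)$-spread} if there is a probability vector $(\alpha_0,\ldots,\alpha_s)$ such that
$\sum_r\alpha_rH^r(x,dy)=q(x,y)\pi(dy)$ for a measurable $q\le\kappa$.
\end{definition}

Mixing asks for $q\approx1$. Spreading only asks the chain to disperse over about a $1/\kappa$ fraction of the space.

\begin{definition}
A chain on $M\ge2$ states is \emph{transitive} if it is irreducible and the group $\Gamma$ of permutations $\mathsf g$ with $H(\mathsf gx,\mathsf gy)=H(x,y)$ for all $x,y$ acts transitively.
\end{definition}

Every irreducible random walk on a finite group is transitive. For a transitive chain, $\pi$ is uniform and $H^*=H^\top$. If $H$ is also reversible, then $\gamma_k=1-\lambda_k(H)$, where $\lambda_k(H)$ is the $k$th largest eigenvalue. We will often use the fact that a matrix commuting with $\Gamma$ has constant diagonal.

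\subsection{Algorithmic Development of R-DMGD}
The method has two ingredients. The first is rejection sampling across agents. A randomly chosen agent is in a nearly stationary position even if every individual chain remembers its past. Algorithm \ref{algregen} corrects the remaining discrepancy. In it, the present time is labeled $0$.

\begin{algorithm}
\caption{Regeneration}\label{algregen}
\begin{algorithmic}
\REQUIRE a set $S$ of $v$ agents; $\alpha$ and $q$ from Definition \ref{defspread}
\FOR{$i=1,\ldots,\lceil v/2\rceil$}
\STATE 1. Put $\mu_i(y)=|S|^{-1}\sum_{l\in S}q(\xi_0(l),y)$.
\STATE 2. Draw $j$ uniformly from $S$ and $r$ from $\alpha$. Remove $j$ from $S$.
\STATE 3. Accept the path $(\xi_r(j),\xi_{r+1}(j),\ldots)$ with probability $\min\{1,1/(2\mu_i(\xi_r(j)))\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The second ingredient reweights the accepted paths so that their slow modes cancel. It corrects residuals with fresh samples, in the spirit of Halton \cite{halton}. Let $H$ be transitive, let $t$ be a power of two, and put $J=1+\log_2t$. Define
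\begin{equation}\label{defD}
\cD_s=I+\frac ts\Big(I-\frac{H^s+(H^s)^*}{2}\Big),\qquad \cD=\frac1J\sum_{s\in\{1,2,4,\ldots,t\}}\cD_s .
\end{equation}
Let $1=d_1\le\cdots\le d_M$ be the eigenvalues of $\cD$, with orthonormal eigenfunctions $\varphi_1=1,\varphi_2,\ldots,\varphi_M$. For a threshold $d_*\ge1$, set
\[
U=\mathrm{span}\{\varphi_i:d_i\le d_*\},\qquad \eta=\sum_{d_i\le d_*}\frac1{d_i},\qquad p=1+\lceil\log_2d_*\rceil .
\]
Take $p+1$ batches, each consisting of $b$ path segments of $t$ states. Let $P_l(g)$ be the average of $g$ over batch $l$. Starting from $a_1=1$, define $a_{l+1}\in U$ by
\begin{equation}\label{defa}
\langle a_{l+1},\varphi\rangle=\pi(a_l\varphi)-P_l(a_l\varphi)\quad\text{for all }\varphi\in U.
\end{equation}
The estimate of $\pi(g)$ is
\begin{equation}\label{est}
\widehat\pi(g)=\sum_{l=1}^pP_l(a_lg)+\langle a_{p+1},1\rangle P_{p+1}(g).
\end{equation}
Its weights do not depend on $g$. Algorithm \ref{algmain}, which we call regenerated DMGD (R-DMGD), combines the two ingredients.

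\begin{algorithm}
\caption{R-DMGD}\label{algmain}
\begin{algorithmic}
\REQUIRE a leader, a radius $\rho$, parameters $t,b,d_*$, an iteration count $K'$, and $x^0=0$
\FOR{$k=0,\ldots,K'-1$}
\STATE 1. The leader sends $x^k$ to all agents within distance $\rho$.
\STATE 2. For $s+t$ rounds, these agents evaluate $\nabla F(x^k;\cdot)$ at their states.
\STATE 3. The leader collects the states, runs Algorithm \ref{algregen}, and returns the weights in \eqref{est}.
\STATE 4. The leader collects $u^k=\widehat\pi(\nabla F(x^k;\cdot))$ and sets $x^{k+1}=x^k-u^k/L$. If too few paths were accepted, $u^k=0$.
\ENDFOR
\STATE \textbf{Output}: a uniformly chosen point among $x^0,\ldots,x^{K'-1}$.
\end{algorithmic}
\end{algorithm}

On a breadth-first tree, the communication takes $4\rho$ rounds per iteration. Each edge carries two vectors of $\RR^n$, besides states and scalar weights.

\subsection{Key Challenge of Analyzing R-DMGD}
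The iterate $x^k$ depends on the current states of the chains. The analysis in \cite{sunli} removes this dependence by looking back one mixing time. Our iterations can be much shorter than that, so each agent remains correlated with $x^k$. We show that the \emph{unlabeled} list of accepted paths is nevertheless almost independent of the past. Since the losses are shared, the update depends only on this list.

\section{Convergence analysis of R-DMGD}
\begin{assumption}\label{assf}
$\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{assvar}
For every $x$, $\pi(\nabla F(x;\cdot))=\nabla f(x)$ and $\pi(\|\nabla F(x;\cdot)-\nabla f(x)\|^2)\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{assmc}
The $m$ trajectories are independent stationary chains with kernel $H$.
\end{assumption}

For a finite ergodic chain with another starting law, it suffices to discard $O(\tau\ln(2m))$ initial rounds once.

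\begin{theorem}\label{thregen}
Let Assumption \ref{assmc} hold and let $H$ be $(s,\kappa)$-spread. Run Algorithm \ref{algregen} on a fixed set of $v\ge2$ agents from a deterministic time, and let $\cF$ be the whole history up to that time. Let $O$ be the list of the first $\lceil v/8\rceil$ accepted paths, without agent names or starting times. If there are fewer, $O$ is a failure symbol. Then
\[
\EE\big\|\Law(O\mid\cF)-\Prob_\pi^{\otimes\lceil v/8\rceil}\big\|_{\TV}\le v\,e^{-v/(32\kappa)},
\]
where $\Prob_\pi$ is the law of a stationary path.
\end{theorem}

Let $T^*$ be the least number of rounds in which some randomized algorithm lets an agent output $\widehat x$ with $\Prob(\|\nabla f(\widehat x)\|\le\epsilon)\ge3/4$, in every dimension and for every $F$ satisfying Assumptions \ref{assf} and \ref{assvar}. We call such an output a \emph{solution}. Put
\[
K=\lceil\Delta L/\epsilon^2\rceil,\qquad N=\lceil\sigma^2/\epsilon^2\rceil+1 .
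\]
For a transitive chain, put $\ell=\ln(8mMNK/\gamma_2)$. For real $v,a>0$, define
\[
\cT(v)=\max\Big\{\frac{k}{v\gamma_k}:\ k\ge2,\ v<k\le\min\{M,N\}\Big\},\qquad
\Phi(a)=\min_{\rho\in\{0,1,\ldots\}}\big\{1+\rho+\cT(aV(\rho))\big\},
\]
where $k$ is an integer and an empty maximum is $0$.

\begin{theorem}\label{thup}
There are absolute constants $C_0,C$ with the following property. Let Assumption \ref{assmc} hold, let $H$ be transitive, and let $\epsilon\le\sigma/\sqrt m$. On every connected network,
\[
T^*\le C\ell^4\,K\,\Phi\big(1/(C_0\ell^2)\big).
\]
\end{theorem}

\begin{theorem}\label{thlow}
There are absolute constants $C_1,C,c$ with the following property. Under the hypotheses of Theorem \ref{thup}, if $K\ge C\ell$, then
\[
T^*\ge c\,\ell^{-1}K\,\Phi(C_1\ell^3).
\]
Suppose further that $m=1$, $K\ge C\ell^4$ and $k:=\lceil C_1\ell^3\rceil\le\min\{M,N\}$. Then $cK/(\ell^4\gamma_k)$ rounds are necessary even if every $F(\cdot;\xi)$ is $L$-smooth.
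\end{theorem}

For i.i.d.\ sampling with $M\ge N$, we have $\cT(v)=N/v$ for $v<N$. The bounds then reduce, up to logarithms, to the tradeoff between $\rho$ and $N/V(\rho)$ found in \cite{tyurin}. In general $v\cT(v)$ is nonincreasing, and its decrease measures the gain beyond linear speedup.

\section{Zeroth-order R-DMGD}
Theorem \ref{thregen} does not refer to gradients, so it can supply samples to other minibatch methods. Suppose that an agent obtains two function values per round. As in \cite{sunli}, it forms
\begin{equation}\label{zo}
\frac n\delta\big(F(x+\delta h;\xi)-F(x;\xi)\big)h,
\end{equation}
where $h$ is a fresh uniform unit vector.

\begin{proposition}\label{prozero}
Let Assumptions \ref{assf} and \ref{assmc} hold. Let every $F(\cdot;\xi)$ be $L$-smooth with $\|\nabla F\|\le B$, and put $N_0=\lceil nB^2/\epsilon^2\rceil+1$. If $H$ is $(s,\kappa)$-spread and $m\ge C\kappa\ln(mKN_0)$, then a solution can be found from the estimates \eqref{zo} in
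$O\big(K[D+(s+1)(1+N_0/m)]\big)$ rounds.
\end{proposition}

\section{Analysis on continuous state space}
The next two results hold on any standard Borel space, without reversibility or symmetry.

\begin{proposition}\label{progen}
Let Assumptions \ref{assf}--\ref{assmc} hold. If $H$ is $(s,\kappa)$-spread and $m\ge C\kappa\ln(mKN)$, then
$T^*=O\big(K[D+(s+1)(1+N/m)]\big)$.
\end{proposition}

Here the time needed to spread over about a $1/m$ fraction of the space has replaced the mixing time. With more agents, the rejection step can be dropped.

\begin{proposition}\label{proplain}
Let Assumptions \ref{assf}--\ref{assmc} hold. Suppose that $H^s$ has density at most $\kappa$ with respect to $\pi$ and that $m\ge40\kappa\sigma^2/\epsilon^2$. In each iteration, let the agents receive $x^k$, wait $s$ steps, and average one gradient each with equal weights. With stepsize $1/L$, this finds a solution in $O(K(D+s+1))$ rounds.
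\end{proposition}

This method resembles the DSGD-$T$ baseline of \cite{sunli}, except that the chains are not restarted and the averaging is exact. The number $s$ is all it needs to know about the chain.

\section{Examples}
We evaluate Theorems \ref{thup} and \ref{thlow} for two chains. Assume $N\ge2C_1\ell^3m$ and $K\ge C\ell^4$, and let $\approx$ denote equality up to powers of $\ell$.

\textbf{Lazy walk on a cycle.} The singular values are $\sin^2(\pi j/M)$, $0\le j<M$. Hence $\gamma_k$ has order $(k/M)^2$ for $k\ge2$, and $\cT(v)$ has order $(M/v)^2$ for $1\le v<\min\{M,N\}$. Minimizing over $\rho$ gives the following values.
\begin{center}
\begin{tabular}{l|l}
Network & $T^*/K\approx$\\ \hline
one agent & $M^2$\\
complete graph & $(M/m)^2+1$\\
square grid & $(M/m)^2+M^{2/5}$\\
ring & $(M/m)^2+M^{2/3}$
\end{tabular}
\end{center}
Even on a ring, the speedup is quadratic up to $m\approx M^{2/3}$. By the last part of Theorem \ref{thlow}, it remains at least quadratic in this range, up to logarithms, when every loss is smooth.

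For this chain, $H^s$ has density at most $C(1+M/\sqrt s)$. In the different regime $CN\le m\le MN$, Proposition \ref{proplain} therefore gives $O(K(MN/m)^2)$ rounds on a complete graph. So plain averaging has superlinear speedup once $m$ is sufficiently larger than $N^2$, provided that $N\ge2C_1\ell^3$.

\textbf{A chain with $r$ wells.} Split the states into $r\ge2$ equal wells, with $r<N\le M$. With probability $1/\tau$ the next state is uniform on $\Xi$; otherwise it is uniform in the current well. Then $\gamma_2=\cdots=\gamma_r=1/\tau$, and $\gamma_k=1$ for $k>r$. On a complete graph,
\[
T^*\approx K\,\frac{r\tau+N}{m}\quad\text{if }m<\frac r{C_1\ell^3},\qquad
T^*\approx K\,\frac Nm\quad\text{if }m\ge C_0\ell^2r .
\]
Beyond the second threshold, the mixing time appears only inside logarithms.

\section{Proofs}
\subsection{Technical lemmas}
The first two lemmas are standard.

\begin{lemma}\label{lemhybrid}
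Let $O_1,\ldots,O_r$ be adapted to a filtration $(\cF_i)$, and suppose that $\EE\|\Law(O_i\mid\cF_{i-1})-P\|_{\TV}\le\delta$ for a fixed law $P$. Then $\EE\|\Law(O_1,\ldots,O_r\mid\cF_0)-P^{\otimes r}\|_{\TV}\le r\delta$.
\end{lemma}
To see this, replace $O_r,O_{r-1},\ldots,O_1$ in turn by independent draws from $P$. Each replacement costs at most $\delta$.

\begin{lemma}\label{lemdescent}
Let Assumption \ref{assf} hold. Let $x^0=0$ and $x^{k+1}=x^k-u^k/L$, where $\EE\|u^k-\nabla f(x^k)\|^2\le\epsilon^2/20$. A uniformly chosen point $\widehat x$ among the first $40K$ iterates satisfies $\Prob(\|\nabla f(\widehat x)\|\le\epsilon)\ge0.9$.
\end{lemma}
Indeed, smoothness gives $\|\nabla f(x^k)\|^2\le2L(f(x^k)-f(x^{k+1}))+\|u^k-\nabla f(x^k)\|^2$. Summation yields $\EE\|\nabla f(\widehat x)\|^2\le\epsilon^2/10$, and Markov's inequality applies.

In the remaining lemmas $H$ is transitive. Write $A_t=t^{-1}\sum_{r=0}^{t-1}H^r$. By telescoping, $(I-H)A_t$ has operator norm at most $2/t$.

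\begin{lemma}\label{lemspread}
If at most $k_0$ of the $\gamma_i$ are smaller than $4/t$, then $H$ is $(2jt,\,jk_0+1)$-spread, where $j=\lceil\log_2M\rceil$.
\end{lemma}

\begin{lemma}\label{lemD}
Put $\|g\|_-^2=\langle g,\cD^{-1}g\rangle$ and $e_i=\varphi_i/\sqrt{d_i}$. For every $g:\Xi\to\RR$ and every $k$:
\begin{enumerate}
\item[(a)] a stationary path satisfies $\EE\big(t^{-1}\sum_{r<t}g(\xi_r)\big)^2\le11\|g\|_-^2$;
\item[(b)] $d_k\ge t\gamma_k/(512J)$;
\item[(c)] $\sum_{d_i\le d_*}\|e_ig\|_-^2\le4\eta\|g\|_-^2+\eta\|g\|^2/d_*$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemcal}
Suppose that the segments in \eqref{est} are independent and stationary, and that $b\ge110\eta$. For every $g:\Xi\to\RR^n$,
\[
\EE\|\widehat\pi(g)-\pi(g)\|^2\le\frac{200}{b\,d_*}\,\pi\big(\|g-\pi(g)\|^2\big).
\]
\end{lemma}

\begin{lemma}\label{lemtrap}
Let $k\le M$, $16/k\le\nu\le1/4$, and let $\rho\ge1$ be an integer. There is a set $A\subseteq\Xi$ with $\pi(A)\ge\nu/2$ and
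\[
\Prob_\pi(\xi_r\in A\text{ for some }0\le r<\rho)\le C\nu(\ln k)^{3/2}(1+\rho\gamma_k).
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lemspread}}
Let $\Pi$ project onto the right singular vectors of $I-H$ with singular values below $4/t$. Then $E=(I-\Pi)A_t$ has operator norm at most $(t/4)(2/t)=1/2$. Also,
\[
A_t^j-E^j=\sum_{i=0}^{j-1}A_t^i(\Pi A_t)E^{j-1-i}
\]
has rank at most $jk_0$. Thus all singular values of $A_t^j$ are at most $1$, and at most $jk_0$ of them exceed $2^{-j}$. The squared Frobenius norm of $A_t^j$ is therefore at most $jk_0+1$.

By transitivity, each row and each column of $A_t^j$ has squared Euclidean norm at most $(jk_0+1)/M$. Cauchy--Schwarz gives $A_t^{2j}(x,y)\le(jk_0+1)/M$. Finally, $A_t^{2j}$ is a convex combination of $H^0,\ldots,H^{2jt}$.

\subsection{Proof of Lemma \ref{lemD}}
\textbf{Part (a).} Fix a power of two $s\le t$. Put $P=H^s$, $R=t/s$ and $X_i=\xi_{is}$. The operator $I+R(I-P)$ has symmetric part $\cD_s\succeq I$, so we can solve $w+R(I-P)w=g$. Then
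\[
\frac1R\sum_{i<R}g(X_i)=\frac1R\sum_{i<R}w(X_i)+w(X_0)-w(X_R)+\sum_{i<R}\big(w(X_{i+1})-Pw(X_i)\big).
\]
The last sum is a martingale with second moment $R(\|w\|^2-\|Pw\|^2)\le2R\langle w,(I-P)w\rangle$. So the left side has second moment at most
\[
\Big(3\|w\|+\sqrt{2R\langle w,(I-P)w\rangle}\Big)^2\le11\langle w,\cD_sw\rangle\le11\langle g,\cD_s^{-1}g\rangle .
\]
The last step uses $\langle w,\cD_sw\rangle=\langle w,g\rangle$ and Cauchy--Schwarz. The average over $t$ consecutive times is a mean of $s$ such averages, and so it obeys the same bound.

Write its second moment as $\langle g,Qg\rangle$ with $Q\succeq0$. We have shown $Q\preceq11\cD_s^{-1}$, which is equivalent to $Q^{1/2}\cD_sQ^{1/2}\preceq11I$. Averaging over $s$ gives $Q\preceq11\cD^{-1}$.

\textbf{Part (b).} Let $\varphi$ be a unit vector in the span of $\varphi_1,\ldots,\varphi_k$. For each power of two $s\le t$,
\[
\|\varphi-H^s\varphi\|^2\le2\langle\varphi,(I-H^s)\varphi\rangle\le2Jd_ks/t .
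\]
Let $s'$ be the largest power of two not exceeding $\max\{1,t/(64Jd_k)\}$. For $1\le r<s'$, expand $r$ in binary. Since $H$ is a contraction,
\[
\|\varphi-H^r\varphi\|\le\sum_{s\in\{1,2,\ldots,s'/2\}\text{ dyadic}}\sqrt{2Jd_ks/t}\le4\sqrt{Jd_ks'/t}\le\tfrac12 .
\]
Hence $\|A_{s'}\varphi\|\ge1/2$, while $\|(I-H)A_{s'}\varphi\|\le2/s'$. Apply the min--max principle to the $k$-dimensional image of the span under $A_{s'}$. It gives $\gamma_k\le4/s'\le512Jd_k/t$.

\textbf{Part (c).} All indices below range over $\{i:d_i\le d_*\}$. By transitivity, $\sum_ie_i(x)^2=\eta$ for every $x$. By \eqref{defD}, there are weights $\omega(x,y)\ge0$ such that
\begin{equation}\label{dirichlet}
\langle h,\cD h\rangle=\|h\|^2+\sum_{x,y}\omega(x,y)(h(x)-h(y))^2 .
\end{equation}
Take $h=\sum_{i,l}z_{il}e_ie_l$ with $\sum_{i,l} z_{il}^2=1$. Put $h_i=\sum_lz_{il}e_l$ and $h'_l=\sum_iz_{il}e_i$. Then $h=\sum_ie_ih_i$, and
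\[
h(x)-h(y)=\sum_ie_i(x)\big(h_i(x)-h_i(y)\big)+\sum_le_l(y)\big(h'_l(x)-h'_l(y)\big).
\]
The $e_i$ are orthonormal for the form \eqref{dirichlet}. Cauchy--Schwarz thus gives
\[
\langle h,\cD h\rangle\le2\eta\sum_i\langle h_i,\cD h_i\rangle+2\eta\sum_l\langle h'_l,\cD h'_l\rangle=4\eta .
\]
So $\langle g,h\rangle^2\le4\eta\|g\|_-^2$. Maximizing over $z$ yields $\sum_{i,l}\langle g,e_ie_l\rangle^2\le4\eta\|g\|_-^2$. To finish, sum the inequality $\|e_ig\|_-^2\le\sum_l\langle e_ig,e_l\rangle^2+\|e_ig\|^2/d_*$ over $i$.

\subsection{Proof of Lemma \ref{lemcal}}
For $\varphi\in U$, the recursion \eqref{defa} telescopes to
$\sum_{l\le p}P_l(a_l\varphi)=\pi(\varphi)-\langle a_{p+1},\varphi\rangle$. In particular, $\widehat\pi(1)=1$. Working coordinatewise, we may assume that $g$ is scalar and $\pi(g)=0$. Write $g=g_U+g_\perp$ with $g_U\in U$ and $g_\perp\perp U$. Then
\begin{equation}\label{three}
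\widehat\pi(g)=-\langle a_{p+1},g_U\rangle+\sum_{l=1}^pP_l(a_lg_\perp)+\langle a_{p+1},1\rangle P_{p+1}(g).
\end{equation}
By Lemma \ref{lemD}(a), for each fixed $h$,
\begin{equation}\label{batch}
\EE P_l(h)=\pi(h),\qquad \mathrm{Var}\,P_l(h)\le\frac{11}b\|h\|_-^2 .
\end{equation}

Put $\beta=55\eta/b\le1/2$. We claim that for $l\ge2$,
\begin{equation}\label{induct}
\EE\langle a_l,\varphi\rangle^2\le\frac{11}b\beta^{l-2}\|\varphi\|_-^2\quad\text{for all }\varphi\in U.
\end{equation}
For $l=2$ this is \eqref{batch}. Suppose that it holds for $l$. Since $a_l\in U$, it says that $\EE(a_l\otimes a_l)\preceq\frac{11}b\beta^{l-2}\sum_{d_i\le d_*}e_i\otimes e_i$. The map $a\mapsto\|ah\|_-^2$ is a positive semidefinite quadratic form, and $P_l$ is independent of $a_l$. So \eqref{batch} and Lemma \ref{lemD}(c) give, for every $h$,
\begin{equation}\label{step}
\EE\big(P_l(a_lh)-\pi(a_lh)\big)^2\le\Big(\frac{11}b\Big)^2\beta^{l-2}\,\eta\Big(4\|h\|_-^2+\frac{\|h\|^2}{d_*}\Big).
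\end{equation}
For $h\in U$ we have $\|h\|^2/d_*\le\|h\|_-^2$. This proves \eqref{induct} for $l+1$.

We have $\beta^{p-1}\le1/d_*$ and $\EE P_{p+1}(g)^2\le\|g\|^2$. By \eqref{induct}, the first and third terms of \eqref{three} each have second moment at most $11\|g\|^2/(bd_*)$.

Since $\pi(a_lg_\perp)=0$, the middle term is a sum of martingale differences. Also $\|g_\perp\|_-^2\le\|g\|^2/d_*$. By \eqref{batch} for $l=1$ and \eqref{step} for $l\ge2$, the $l$th difference has second moment at most $11\beta^{l-1}\|g\|^2/(bd_*)$. These bounds sum to at most $22\|g\|^2/(bd_*)$. The triangle inequality in $L^2$ completes the proof.

\subsection{Proof of Lemma \ref{lemtrap}}
We round a spectral embedding with a Gaussian vector. This idea comes from the work on higher-order Cheeger inequalities \cite{lrtv,lot}. A martingale estimate takes the place of the conductance bound, so reversibility is not needed.

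Put $\gamma=\gamma_k$. Let $\phi_1,\ldots,\phi_{k'}$, with $k'\ge k$, be orthonormal right singular vectors of $I-H$ for all singular values at most $\gamma$. Their span is $\Gamma$-invariant. The map $\Psi=(\phi_1,\ldots,\phi_{k'})/\sqrt{k'}$ therefore satisfies, for every $x$,
\[
\|\Psi(x)\|=1,\qquad \|(I-H)\Psi(x)\|\le\gamma,\qquad \iint\langle\Psi(x),\Psi(y)\rangle^2\,\pi(dx)\pi(dy)=\frac1{k'} .
\]
Let $Z$ be a standard Gaussian vector in $\RR^{k'}$. Choose $\omega\ge1$ with $\Prob(|Z_1|>\omega)=\nu$, and set $A_Z=\{x:|\langle Z,\Psi(x)\rangle|>\omega\}$. The usual Gaussian tail bounds give $\omega^2\le2\ln k$ and $e^{-\omega^2/2}\le C\omega\nu$.

\textbf{Step 1: the measure of $A_Z$.} We have $\EE\pi(A_Z)=\nu$. The indicator of $\{|z|>\omega\}$ is even, so its Hermite expansion has no linear term. Hence the events $x\in A_Z$ and $y\in A_Z$ have covariance at most $\nu\langle\Psi(x),\Psi(y)\rangle^2$. It follows that $\mathrm{Var}\,\pi(A_Z)\le\nu/k\le\nu^2/16$. By Chebyshev's inequality, $\pi(A_Z)\ge\nu/2$ with probability at least $3/4$.

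\textbf{Step 2: hitting $A_Z$.} Let $R=\lfloor1/(\gamma\omega^2)\rfloor$, and take a stationary path independent of $Z$. Define
\[
Y_r=\Psi(\xi_r)+\sum_{i<r}(I-H)\Psi(\xi_i),\qquad W=\sum_{i<R}\big|\langle Z,(I-H)\Psi(\xi_i)\rangle\big| .
\]
Then $Y_r$ is a martingale and $\|Y_R\|\le1+\omega^{-2}$. Apply Doob's inequality to $e^{\omega\langle Z,Y_r\rangle}$ for fixed $Z$, and then integrate over $Z$:
\[
\Prob\Big(\max_{r\le R}\langle Z,Y_r\rangle\ge\omega-\frac1\omega\Big)\le e^{1-\omega^2}e^{\omega^2(1+\omega^{-2})^2/2}\le e^{5/2}e^{-\omega^2/2}.
\]
The same bound holds for $-Z$. Jensen's inequality gives $\EE e^{\lambda W}\le2e^{\lambda^2/(2\omega^4)}$ for $\lambda>0$, and so $\Prob(W\ge1/\omega)\le2e^{-\omega^2/2}$.

For $r\le R$ we have $|\langle Z,\Psi(\xi_r)\rangle|\le|\langle Z,Y_r\rangle|+W$. Thus $R+1$ consecutive states meet $A_Z$ with probability at most $C\omega\nu$. A path of $\rho$ states is covered by at most $1+\rho\gamma\omega^2$ such blocks. By Markov's inequality, the asserted hitting bound holds for a set of $Z$ of probability at least $1/2$. Some $Z$ satisfies both steps.

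\subsection{Proof of Theorem \ref{thregen}}
Let $O_i$ be the outcome of trial $i$: either the accepted path or a rejection symbol. Let $\cF_i$ contain $\cF$, the random choices in the first $i$ trials, and the entire trajectories of the agents examined in those trials. Let $S_i$ be the set $S$ at the start of trial $i$. Then $|S_i|\ge v/2$, and $S_i$ is independent of all trajectories.

Given $\cF_{i-1}$, the agents $l\in S_i$ follow independent chains started at $\xi_0(l)$. So the proposed state has law $\mu_i(y)\pi(dy)$. The probability of accepting a path that starts in $dy$ is $\min\{\mu_i(y),1/2\}\pi(dy)$. Acceptance does not depend on the continuation of the path, which is a chain started at $y$.

Let $P$ be the law that rejects with probability $1/2$ and otherwise returns a stationary path. Then
\[
\|\Law(O_i\mid\cF_{i-1})-P\|_{\TV}=\int\big(\tfrac12-\mu_i\big)_+d\pi\le\tfrac12\,\pi\big(\mu_i<\tfrac12\big).
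\]
Now take the unconditional expectation. For $\pi$-almost every $y$, the variables $q(\xi_0(l),y)$ are independent, lie in $[0,\kappa]$, and have mean $1$ by invariance. Chernoff's bound gives
\[
\Prob(\mu_i(y)<1/2)\le e^{-|S_i|/(8\kappa)}\le e^{-v/(16\kappa)}.
\]
By Lemma \ref{lemhybrid}, replacing all the trials by independent draws from $P$ costs at most $\frac12\lceil v/2\rceil e^{-v/(16\kappa)}$. After this replacement, fewer than $v/8$ paths are accepted with probability at most $e^{-v/32}$. Otherwise, the first $\lceil v/8\rceil$ accepted paths are independent, stationary and independent of $\cF$. Since $\kappa\ge1$, the two errors sum to at most $ve^{-v/(32\kappa)}$.

\subsection{Proof of Theorem \ref{thup}}
\textbf{Step 1: parameters.} Let $\rho$ attain the minimum in $\Phi(1/(C_0\ell^2))$. Take as leader the center of a ball of radius $\rho$ with $v=V(\rho)$ agents. Put $u=v/(C_0\ell^2)$, and note that $u\le m\le N-1$.

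Let $t$ be the least power of two with $t/J\ge2^{21}(1+\cT(u))$. Since $\cT(u)\le N/(u\gamma_2)$, we have $t\le C\ell(1+\cT(u))$. Lemma \ref{lemD}(b) gives
\begin{equation}\label{dk}
d_k\ge4096\,k/u\qquad\text{whenever }k\ge2\text{ and }u<k\le\min\{M,N\}.
\end{equation}
Set
\[
b=\lceil110(1+u)(2+\ln N)\rceil,\qquad d_*=\max\{1,4096N/b\}.
\]
If $N\le M$, then $d_N>d_*$ by \eqref{dk}. So $\dim U\le\min\{M,N\}$ in all cases, and
\[
\eta\le\max\{1,u\}+\sum_{k\le N}\frac uk\le(1+u)(2+\ln N)\le\frac b{110}.
\]
Suppose that each iteration receives $(p+1)b$ independent stationary segments, independent of all earlier segments. By Lemma \ref{lemcal}, the mean squared gradient error is at most $200\sigma^2/(4096N)\le\epsilon^2/20$. Lemma \ref{lemdescent} then gives success probability $0.9$ with $K'=40K$.

The iterates are functions of the segments alone. It therefore suffices to supply all segments with total variation error at most $0.1$. Note that $(p+1)b\le C(1+u)\ell^2$, with $C$ independent of $C_0$.

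\textbf{Step 2: the case $u\ge1$.} Let $k=\lfloor u\rfloor+1\le N$. If $k\le M$, then $\cT(u)\ge1/\gamma_k$, so $\gamma_k\ge4/t$. Whether or not $k\le M$, at most $u$ singular values lie below $4/t$. By Lemma \ref{lemspread}, $H$ is $(s,\kappa)$-spread with $s\le C\ell t$ and $\kappa\le C\ell u$. For large $C_0$,
\[
v/8\ge(p+1)b\qquad\text{and}\qquad40K\,v\,e^{-v/(32\kappa)}\le0.1 .
\]
The windows of Algorithm \ref{algmain} start at deterministic times, and the segments of one window are determined before the next begins. Theorem \ref{thregen} and Lemma \ref{lemhybrid} give the required approximation. An iteration takes at most $4\rho+C\ell t$ rounds.

\textbf{Step 3: the case $u<1$.} Here the leader supplies the segments alone, without Algorithm \ref{algregen}. We have $t\gamma_2\ge4$, so $\|A_tg\|\le\|g\|/2$ whenever $\pi(g)=0$. Hence $\|A_t^j(x,\cdot)-\pi\|_{\TV}\le\sqrt M\,2^{-j}$ for all $x$.

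Allot $(j+1)t$ rounds to each segment. The leader waits for a sum of $j$ independent uniform times in $\{0,\ldots,t-1\}$, and then records $t$ states. For $j=\lceil C\ell\rceil$, Lemma \ref{lemhybrid} bounds the total error by $0.1$. An iteration takes at most $C\ell^3t$ rounds.

In both cases, an iteration takes at most $C\ell^4(1+\rho+\cT(u))$ rounds, as claimed.

\subsection{Proof of Theorem \ref{thlow}}
The hard function is a variant of the chains with hidden directions in \cite{carmon,arjevani}. Each direction is revealed only on a random translate of the set from Lemma \ref{lemtrap}.

\textbf{Step 1: the function.} Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\theta_1,\ldots,\theta_{K_0}$ be unit vectors in $\RR^d$, $d\ge2$. For $x=(x_1,\ldots,x_{K_0})\in(\RR^d)^{K_0}$, define
\[
y_0=1,\qquad y_i=\frac{\langle\theta_i,x_i\rangle}{\sqrt{1+\|x_i\|^2}},\qquad
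f_0(x)=\frac{\|x\|^2}2-\sum_{i=1}^{K_0}\psi(y_{i-1})(1+y_i).
\]
Each $y_i$ and its first two derivatives are bounded by absolute constants, and the Hessian of $f_0$ is block tridiagonal. So $f_0$ is $L_0$-smooth for an absolute constant $L_0$. Also $f_0(0)-\inf f_0\le2K_0$.

There is an absolute constant $c_0>0$ such that
\begin{equation}\label{biggrad}
y_{K_0}\le1/2\quad\Longrightarrow\quad\|\nabla f_0(x)\|\ge c_0 .
\end{equation}
To prove this, take the first $i$ with $y_i\le1/2$. The $i$th block of the gradient is $x_i-w\nabla y_i$, where $1\le w\le1+2\sup\psi'$. If this block vanishes, then $x_i=z\theta_i$ with $z(1+z^2)^{3/2}=w$. But $y_i\le1/2$ forces $z\le1/\sqrt3$, and then $z(1+z^2)^{3/2}\le8/9$. So the block never vanishes. Its norm grows without bound with $\|x_i\|$, and it can be computed in a plane containing $x_i$ and $\theta_i$. Compactness in this plane and in $w$ gives \eqref{biggrad}.

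Next define
\[
c_i(x)=\psi(y_{i-1})\Big[1-\psi\Big(32\sum_{l\ge i}\big(y_l-\tfrac18\big)_+^2\Big)\Big].
\]
If $c_i(x)\ne0$, then $y_{i-1}>1/4$ and $y_l<1/4$ for all $l\ge i$. This happens for at most one $i$. Where $c_i$ vanishes, so does its gradient, because $c_i\ge0$. The bracket is constant unless the inner sum is at most $1/64$. Consequently $\nabla(c_iy_i)$ is bounded and Lipschitz with absolute constants.

Given sets $B_1,\ldots,B_{K_0}\subseteq\Xi$ of a common measure $\nu_0>0$, put
\[
F_0(x;\xi)=f_0(x)-\sum_{i=1}^{K_0}\Big(\frac{\mathbf 1_{B_i}(\xi)}{\nu_0}-1\Big)c_i(x)\,y_i .
\]
Its mean is $f_0$, and its gradient has variance at most $C/\nu_0$. Each $F_0(\cdot;\xi)$ is $(C/\nu_0)$-smooth, since at most two indices contribute when gradients at two points are compared.

Rescale by $F(x;\xi)=(L\lambda^2/L_0)F_0(x/\lambda;\xi)$, where $\lambda=2L_0\epsilon/(c_0L)$. This multiplies gradients by $2\epsilon/c_0$. Assumption \ref{assf} holds with $K_0=\lfloor c\Delta L/\epsilon^2\rfloor$. Since $N\le3\sigma^2/\epsilon^2$, Assumption \ref{assvar} holds if $\nu_0\ge C_2/N$, for an absolute constant $C_2\ge8$. We continue in the unscaled coordinates.

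\textbf{Step 2: what the agents can learn.} Give each agent a \emph{level}, initially $0$. If an agent of level $i<K_0$ has its current state in $B_{i+1}$, its level becomes $i+1$ after its query. During communication, each agent takes the largest level in its closed neighborhood. Levels depend only on the trajectories and the sets $B_i$.

Suppose that an agent of level $i$ queries a point with
\begin{equation}\label{hidden}
y_l<1/8\quad\text{for all }l>i.
\end{equation}
Near this point, the terms of $F_0$ with index above $i+1$ vanish. The terms with index at most $i$ do not involve $\theta_l$ for any $l>i$. The two terms with index $i+1$ add up to
\[
-\psi(y_i)\big(1+y_{i+1}\mathbf 1_{B_{i+1}}(\xi)/\nu_0\big).
\]
So the answer is unchanged if every $\theta_l$ with $l$ above the agent's new level is replaced by $0$.

Draw the $\theta_l$ independently and uniformly from the sphere. Consider the modified run in which this replacement is made in every answer. Condition on the trajectories, the sets and the algorithm's randomness. By induction, the information of an agent of level $i$ is a function of $\theta_1,\ldots,\theta_i$. Chebyshev's inequality then gives $\Prob(y_l\ge1/8)\le64/d$ for each of its queries and each $l>i$. If all final levels are below $K_0$, the same bound holds for $y_{K_0}$ at the output.

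For a run of $T$ rounds, take $d\ge640K_0(mT+1)$. Outside an event of probability $0.1$, all queries satisfy \eqref{hidden}, the true and modified runs coincide, and by \eqref{biggrad} the following holds:
\begin{equation}\label{fail}
\text{if all final levels are below }K_0\text{, then }\|\nabla f(\widehat x)\|\ge2\epsilon .
\end{equation}
The largest level rises by at most one per round. Taking $B_i=\Xi$ therefore gives $T^*\ge K_0$. This proves the first claim when $\Phi(C_1\ell^3)<8$.

\textbf{Step 3: the sets.} Put $a=C_1\ell^3$, and suppose that $\Phi(a)\ge8$. Let $\rho=\lfloor\Phi(a)/4\rfloor$. The definition of $\Phi$ gives $\cT(aV(\rho))\ge\rho$. So there is an integer $k$ with
\begin{equation}\label{choosek}
a<k\le\min\{M,N\},\qquad \frac{V(\rho)(1+\rho\gamma_k)}k\le\frac2a .
\end{equation}
Apply Lemma \ref{lemtrap} with $\nu=2C_2/k$, which is at most $1/4$ for large $C_1$. The resulting set $A$ has $\nu_0=\pi(A)\ge C_2/N$. Let $\zeta$ be its hitting probability in that lemma. Put $B_i=\mathsf g_iA$, with independent uniform $\mathsf g_i\in\Gamma$.

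For $R\subseteq\Xi$, let $\chi(R)$ be the fraction of $\mathsf g\in\Gamma$ such that $\mathsf gA$ meets $R$. This function is monotone and subadditive, and it equals $\pi(A)\le\zeta$ on singletons. By transitivity, the range of $\rho$ consecutive states has expected $\chi$-value $\zeta$ from any starting state.

Cut a path of $\rho$ states into consecutive pieces, ending each piece as soon as its own $\chi$-value exceeds $2\zeta$. Every piece has value at most $3\zeta$. By the strong Markov property and Markov's inequality, each further piece is completed with conditional probability at most $1/2$. Hence, for every integer $h\ge1$,
\begin{equation}\label{tail}
\Prob\big(\chi(\text{range})>3h\zeta\big)\le2^{-h}.
\end{equation}
Take $h=\lceil\log_2(20mK_0^2)\rceil\le C\ell$. By \eqref{choosek} and Lemma \ref{lemtrap},
\[
3h\zeta V(\rho)\le C\ell^{5/2}/a\le1/2
\]
when $C_1$ is large.

\textbf{Step 4: progress in a window.} Divide time into $\lfloor K_0/h\rfloor$ windows of $\rho$ rounds. By \eqref{tail}, except with probability $mK_02^{-h}\le0.05$, the following holds for every window and every ball of radius $\rho$: the states visited by the agents of that ball in that window have $\chi$-value at most $1/2$. Condition on such trajectories.

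Suppose that all levels are at most $i$ when a window starts, and that agent $j$ has level at least $i+h$ when it ends. Trace this level backward through the communications and increments that produced it. Each of $B_{i+1},\ldots,B_{i+h}$ must have been visited during the window by an agent within distance $\rho$ of $j$.

For a fixed window and fixed $i,j$, these $h$ visiting events are independent, and each has probability at most $1/2$. A union bound over windows, $i$ and $j$ costs at most $mK_0^22^{-h}\le0.05$. So with probability at least $0.9$, the largest level rises by less than $h$ in every window, and it ends below $K_0$.

By \eqref{fail}, every algorithm that uses at most $\rho\lfloor K_0/h\rfloor$ rounds fails with probability at least $0.8$ on the random instance. It therefore does so on some fixed instance. Since $K\ge C\ell$ ensures $K_0\ge h$, we obtain $T^*\ge cK\Phi(a)/\ell$.

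\textbf{Step 5: smooth losses.} Let $m=1$, $k=\lceil a\rceil$ and $\rho=\lceil1/\gamma_k\rceil$. Since $\gamma_k\le2$, we have $V(\rho)(1+\rho\gamma_k)/k\le4/a$. This suffices for Steps 3 and 4 when $C_1$ is large. Now $\nu_0\ge C_2/k$, so every $F_0(\cdot;\xi)$ is $Ck$-smooth. Replace $L_0$ by $Ck$ in the rescaling. Then every loss is $L$-smooth, the variance bound is unchanged, and $K_0=\lfloor c\Delta L/(k\epsilon^2)\rfloor\ge h$. The resulting lower bound is $\rho\lfloor K_0/h\rfloor\ge cK/(\ell^4\gamma_k)$.

\subsection{Proofs of Propositions \ref{prozero} and \ref{progen}}
For Proposition \ref{progen}, use all $m$ agents. In each iteration, run Algorithm \ref{algregen} on $\lceil160N/m\rceil$ consecutive windows of $s+1$ rounds. Average the gradients at the first states of the selected paths. This uses at least $20N$ samples, so for independent samples the mean squared error is at most $\epsilon^2/20$. By Theorem \ref{thregen} and Lemma \ref{lemhybrid}, the total variation error over $40K$ iterations is at most $CKNm\,e^{-m/(32\kappa)}\le0.1$. Lemma \ref{lemdescent} applies, and communication adds at most $4D$ rounds per iteration.

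For Proposition \ref{prozero}, smoothness shows that \eqref{zo} differs from $n\langle\nabla F(x;\xi),h\rangle h$ by at most $nL\delta/2$. For $\xi\sim\pi$, the latter vector has mean $\nabla f(x)$ and second moment at most $nB^2$. Take $\delta=\epsilon/(5nL)$ and at least $80N_0$ samples per iteration. The mean squared error is at most $2\epsilon^2/80+2\epsilon^2/100\le\epsilon^2/20$. The directions are independent of the selection, so the preceding argument applies.

\subsection{Proof of Proposition \ref{proplain}}
Label the time at which all agents hold $x^k$ as $0$, and let $\cF$ be the history up to then. Put $g=\nabla F(x^k;\cdot)-\nabla f(x^k)$. Let $q$ be the density of $H^s$, and let $\mu(y)=m^{-1}\sum_jq(\xi_0(j),y)\le\kappa$. Conditional independence and $\pi(g)=0$ give
\[
\EE\Big[\Big\|\frac1m\sum_jg(\xi_s(j))\Big\|^2\,\Big|\,\cF\Big]\le\|\pi((\mu-1)g)\|^2+\frac{\pi(\mu\|g\|^2)}m\le\sigma^2\|\mu-1\|^2+\frac{\kappa\sigma^2}m .
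\]
For almost every $y$, $\mu(y)$ is an average of $m$ independent variables in $[0,\kappa]$ with mean $1$. So $\EE\|\mu-1\|^2\le\kappa/m$. The mean squared error is at most $2\kappa\sigma^2/m\le\epsilon^2/20$, and Lemma \ref{lemdescent} finishes the proof.

\section{Conclusions}
When agents share their losses, the network can regenerate its samples before any one chain mixes, and linear speedup ceases to be a limit. For known transitive chains and small $\epsilon$, formula \eqref{headline} gives the optimal number of rounds on every connected network, up to polylogarithmic factors in time and in the number of agents. It depends on the higher singular values of $I-H$ and on the volume growth of the network.

Three questions remain open here. We have no matching lower bound for a general nontransitive chain. Our sharp bounds do not cover $m>\sigma^2/\epsilon^2$. We also do not know whether the optimal weights can be learned from gradients alone, without knowledge of $H$.

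\end{document}
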